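# How Many Moments Can Serve as Control Variates for a Characteristic Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis, do Rêgo Sousa and Klüppelberg approximate the characteristic function of a time series from $H$ simulated blocks. They use two known moments as control variates and recommend adding more when available. We determine the effect of using $m$ moments, where $m$ may grow with $H$. For blocks with a density, the approximation converges uniformly in $m$ at every frequency if and only if the characteristic function is entire. For their Poisson-AR model, with latent standard deviation $s$ and $m=O(\sqrt{\log H})$, the integrated squared error is
$$H^{-1+o_P(1)}\exp\{(sm-\sqrt{2\log H})_+^2\}.$$
Convergence turns into divergence within a bounded distance of $m=(1+\sqrt2)\sqrt{\log H}/s$. The same threshold governs consistency of the parameter estimator.

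## 1 Introduction

Consider a stationary time series from a parametric model that is easy to simulate but has an intractable likelihood. Its parameter can be estimated by fitting the characteristic function (chf) of $p$ consecutive observations to the empirical one (Knight and Yu, 2002). For models whose chf is also intractable, Davis, do Rêgo Sousa and Klüppelberg (2019), henceforth DRK, approximate it from $H$ independent simulated blocks. They reduce the simulation error by regressing $e^{i\langle t,\mathbf X\rangle}$ on $\langle t,\mathbf X\rangle$ and $\langle t,\mathbf X\rangle^2$, whose means are known.

DRK advise using further moments whenever these are explicit. In their main example, the Poisson-AR model for counts (Zeger, 1988), every moment is explicit. This raises the question of how many one can use.

Glynn and Szechtman (2002) consider powers of a control variate, with $H\to\infty$ before $m\to\infty$. The closest work on joint limits is by Portier and Segers (2019), Leluc, Portier and Segers (2021) and Plassier, Portier and Segers (2023). Their main theorems assume bounded controls, and the proofs require the normalized empirical Gram matrix to stay away from singularity. For polynomials on an unbounded domain this fails at low degrees (Tang and Zhou, 2014). The usual remedy is to change the basis or the sampling law (Cohen and Migliorati, 2017; Nakatsukasa, 2018). We keep the original procedure and analyze it beyond the range in which the Gram matrix is stable.

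The answer depends on the tails. For Gaussian models, and whenever the chf is entire, all values of $m$ are admissible, including interpolation of the whole sample. Among laws with a density, this property characterizes entire chfs.

In the Poisson-AR model the relevant quantity is $x=sm/\sqrt{\log H}$.

| Range | Integrated squared error | Comment |
|---|---|---|
| $x\le 1/\sqrt2$ | $H^{-1+o_P(1)}$ | the weaker leverage condition of Portier and Segers already fails for $x>1/2$ |
| $1/\sqrt2<x\le\sqrt2$ | $H^{-1+o_P(1)}$ | the Gram matrix degenerates |
| $\sqrt2<x<1+\sqrt2$ | $H^{-1+(x-\sqrt2)^2+o_P(1)}$ | slower than plain Monte Carlo |
| $x>1+\sqrt2$ | tends to infinity | even on arbitrarily small balls around $t=0$ |

The values $1/\sqrt2$ and $\sqrt2$ are familiar from the random energy model. They mark the failure of the central limit theorem and of the law of large numbers for a lognormal sample moment (Ben Arous, Bogachev and Molchanov, 2005; Angeletti, Bertin and Abry, 2012). To our knowledge, the error exponent of the regression estimator and the threshold $1+\sqrt2$ are new. The main difficulty is the lower bound, which requires showing that large regression weights do not cancel in the Fourier transform.

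Section 2 defines the estimators, and Section 3 states the results for the parameter estimator. These rest on the error analysis in Section 4. Section 5 discusses practical aspects. The proofs are collected in the Appendix.

## 2 Parameter estimation with $m$ moment control variates

We write $|\cdot|$ for the Euclidean norm, $\mu(f)=\int f\,d\mu$, and $\mathcal P_m$ for the real polynomials of degree at most $m$. For a weight function $w$ on $\mathbb R^p$, set $\|f\|_w^2=\int|f(t)|^2w(t)\,dt$.

### 2.1 The oracle estimator

Let $\mathbf X_j=(X_j,\dots,X_{j+p-1})$, $j\le n$, be the observed blocks and $\varphi_n$ their empirical chf. Under $\theta\in\Theta$ a block has law $P_\theta$ and chf $\varphi(\cdot,\theta)$. We assume that all its moments are finite. The true parameter is $\theta_0$. The *oracle estimator* $\hat\theta_n$ minimizes $\|\varphi_n-\varphi(\cdot,\theta)\|_w$.

### 2.2 The approximation of $\varphi(\cdot,\theta)$

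Let $\tilde{\mathbf X}_1(\theta),\tilde{\mathbf X}_2(\theta),\dots$ be iid with law $P_\theta$, independent of the data. The first $H$ of them have empirical law $P_{H,\theta}$ and empirical chf $\varphi_H(\cdot,\theta)$.

Fix a unit vector $u$. Let $\mu$ and $\mu_H$ be the images of $P_\theta$ and $P_{H,\theta}$ under $x\mapsto y=\langle u,x\rangle$, and put $\|g\|_H^2=\mu_H(|g|^2)$. Let $N_H$ be the number of atoms of $\mu_H$. If $m\ge N_H$, we replace $m$ by $N_H-1$.

For $t=ru$ with $r\in\mathbb R$, let $\hat g$ minimize $\|e^{iry}-g\|_H$ over complex polynomials of degree at most $m$. Define
$$\varphi_{H,m}(t,\theta)=\mu(\hat g).$$
This uses only the simulated blocks and the first $m$ moments of $\mu$. For $m=0$ it equals $\varphi_H$, and for $m=2$ it is the approximation of DRK.

We use the standard representation of a regression estimator by weights. Let $q\in\mathcal P_m$ be the unique solution of
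$$\mu_H(qg)=(\mu-\mu_H)(g),\qquad g\in\mathcal P_m. \tag{2.1}$$
The normal equations give
$$\varphi_{H,m}(ru,\theta)=\mu_H\big((1+q)e^{iry}\big),\qquad |\varphi_{H,m}(ru,\theta)-\varphi_H(ru,\theta)|\le D_m, \tag{2.2}$$
where
$$D_m:=\|q\|_H=\sup\{|(\mu-\mu_H)(g)|:\ g\in\mathcal P_m,\ \|g\|_H\le1\}. \tag{2.3}$$

### 2.3 The control variates based estimator

DRK apply the correction only at low frequencies, and we allow this too. Fix $\kappa\in(0,\infty]$ and let $\hat\Gamma_n$ be the sample covariance matrix of the observed blocks. Set $\tilde\varphi=\varphi_{H,m}$ on $\{t:t^T\hat\Gamma_nt<\kappa\}$ and $\tilde\varphi=\varphi_H$ elsewhere. Let $\hat\theta_{n,H,m}$ be any estimator that minimizes
$$\|\varphi_n-\tilde\varphi(\cdot,\theta)\|_w \tag{2.4}$$
over $\Theta$ to within $1/n$. Our weight is deterministic, whereas DRK also divide it by $t^T\hat\Gamma_nt$.

## 3 Asymptotic behavior of the estimator in the Poisson-AR model

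Let $(\alpha_j)$ be a centered stationary Gaussian AR(1) process with coefficient $\phi$ and innovation variance $\sigma^2$. Given this process, the $X_j$ are independent Poisson variables with means $e^{\beta+\alpha_j}$. Put
$$\theta=(\beta,\phi,\sigma),\qquad s=s(\theta)=\frac{\sigma}{\sqrt{1-\phi^2}},\qquad \Sigma=\big(s^2\phi^{|l-l'|}\big)_{l,l'\le p}.$$
The joint factorial moment of order $a\in\mathbb N_0^p$ is $\exp(\beta\sum_la_l+a^T\Sigma a/2)$. Hence $\varphi_{H,m}$ can be computed for every $m$.

**Assumptions A (Parameter space and simulation).**

- (a.1) $\Theta$ is a compact subset of $\mathbb R\times(-1,1)\times(0,\infty)$.
- (a.2) The $l$th coordinate of $\tilde{\mathbf X}_j(\theta)$ is $\Pi_{j,l}(\exp\{\beta+(AZ_j)_l\})$. Here $A$ is the Cholesky factor of $\Sigma$ and the $Z_j$ are iid $N(0,I_p)$. The $\Pi_{j,l}$ are iid nondecreasing right-continuous processes, independent of the $Z_j$, with $\Pi_{j,l}(\lambda)\sim\mathrm{Poisson}(\lambda)$.

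**Assumptions B (Weight function).**

- (b.1) $w$ is nonnegative and integrable.
- (b.2) $w$ is bounded away from zero on some ball $\{|t|\le\delta\}$.

Assumption (a.2) describes simulation with a fixed seed. It covers both Poisson processes and inversion of the Poisson distribution function. The simulated blocks are discontinuous in $\theta$, so the smoothness assumptions in the limit theorems of DRK do not hold here.

In the next two theorems, Assumptions A and B hold, $p\ge2$, and $H=H(n)$ and $m=m(n)\ge2$ satisfy
$$H\to\infty,\qquad \log H=O(\log n),\qquad m/\sqrt{\log H}\to c\in[0,\infty).$$

**Theorem 3.1 (Consistency and inconsistency).**

(a) If $c\,s(\theta_0)<1+\sqrt2$, then $\hat\theta_{n,H,m}\to\theta_0$ in probability.

(b) If $c\min_\Theta s<1+\sqrt2<c\,s(\theta_0)$, then $s(\hat\theta_{n,H,m})\le(1+\sqrt2)/c+o_P(1)$. In particular, the estimator is inconsistent.

Thus too many moments cause the latent variance to be underestimated, for every cutoff $\kappa$. Part (a) holds even when the approximation diverges on other parts of $\Theta$.

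**Theorem 3.2 (Equivalence to the oracle).** Suppose that $\theta_0$ is an interior point of $\Theta$ and that $n=O(H^a)$ for some
$$0<a<1-\big(c\,s(\theta_0)-\sqrt2\big)_+^2.$$
Then $\sqrt n(\hat\theta_{n,H,m}-\hat\theta_n)\to0$ in probability.

## 4 The accuracy of the approximated chf

### 4.1 Gaussian and other light-tailed models

In this subsection the model is arbitrary, and $\theta$ is fixed and omitted. For $t\ne0$ let
$$\rho(t)=\sup\{a\ge0:\ \mathbb Ee^{a|\langle t,\tilde{\mathbf X}_1\rangle|}<\infty\}.$$

**Theorem 4.1 (Uniformity in $m$).**

(a) If $\rho(t)>4$, then $\sup_m|\varphi_{H,m}(t)-\varphi(t)|\to0$ a.s. Moreover, for every $\gamma\in(4/\rho(t),1)$,
$$\max_{m<N_H}\gamma^{-m}|\varphi_{H,m}(t)-\varphi(t)|=O_P(H^{-1/2}).$$

(b) If $\rho(t)<1$ and $\langle t,\tilde{\mathbf X}_1\rangle$ has no atoms, then $\limsup_H|\varphi_{H,H-1}(t)|=\infty$ a.s.

We have $\rho(\lambda t)=\rho(t)/\lambda$ for $\lambda>0$, and a chf is entire exactly when $\rho\equiv\infty$. This gives the following characterization.

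**Corollary 4.2.** Suppose that the blocks have a Lebesgue density. Then $\sup_m|\varphi_{H,m}(t)-\varphi(t)|\to0$ a.s. for every $t$ if and only if $\varphi$ is entire.

For the Gaussian AR(1) and ARFIMA models, every sequence $m\to\infty$ therefore gives an error $o_P(H^{-1/2})$ at each frequency.

### 4.2 The Poisson-AR model

Write $\ell=\sqrt{2\log H}$ and
$$\Delta_{H,m}(\theta)=\|\varphi_{H,m}(\cdot,\theta)-\varphi(\cdot,\theta)\|_w,\qquad \mathcal E_m=\mathcal E_m(\theta)=H^{-1/2}\exp\{\tfrac12(sm-\ell)_+^2\}.$$

**Theorem 4.3 (The error exponent).** Let Assumptions A and B hold, and let $p\ge1$.

(a) For all $\Lambda,\varepsilon>0$ there is a constant $C$ such that, with probability tending to one, for all $\theta\in\Theta$ and $0\le m\le\Lambda\ell$,
$$\sup_t|\varphi_{H,m}(t,\theta)-\varphi(t,\theta)|\le e^{C\ell}\mathcal E_m, \tag{4.1}$$
$$\Delta_{H,m}(\theta)\ge e^{-C\ell}\mathcal E_m\qquad\text{if } sm\ge(1+\varepsilon)\ell. \tag{4.2}$$

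(b) For each $\theta$ and $\Lambda$,
$$\max_{m\le\Lambda\ell}\big|\log\big(\Delta_{H,m}(\theta)/\mathcal E_m\big)\big|=o_P(\log H).$$

(c) There is a constant $\Lambda_0$ such that, with probability tending to one, $\Delta_{H,m}(\theta)\ge H$ for all $\theta\in\Theta$ and all $m\ge\Lambda_0\ell$.

**Corollary 4.4 (The critical number of moments).** Let $m^*(\theta)=(1+\sqrt2)\sqrt{\log H}/s(\theta)$. There is a constant $C^*$ such that, with probability tending to one, for all $\theta$ and $m$,
$$\Delta_{H,m}(\theta)\le e^{-\ell}\ \text{ if } m\le m^*(\theta)-C^*,\qquad \Delta_{H,m}(\theta)\ge e^{\ell}\ \text{ if } m\ge m^*(\theta)+C^*.$$

The form of $\mathcal E_m$ has a simple explanation. The largest simulated count is about $e^{s\ell}$. For $sm>\ell$, the empirical norm of $y^m$ is therefore about $e^{sm\ell}H^{-1/2}$, while its true mean is about $e^{s^2m^2/2}$. The weights must make up the ratio of these two numbers, which is $\mathcal E_m$.

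**Remark 4.5 (Comparison with leverage conditions).** Portier and Segers (2019, Remark 1) note that their bound on the leverage function can be weakened to two moment conditions. One of these requires its second moment to be $o(H)$. Here the leverage dominates the square of the standardized control $y^m$. By Lemma A.1 its second moment is at least $e^{4s^2m^2-Cm}$, so the condition forces $sm\le(\frac12+o(1))\sqrt{\log H}$.

For $\ell/(2s)\le m\le\Lambda\ell$, Lemmas A.1 and A.3 also give, with probability tending to one,
$$\|y^m\|_H^2/\mu(y^{2m})\le e^{C\ell-(2sm-\ell)^2/2}.$$
So the normalized Gram matrix degenerates at half the degree at which the error exponent first changes.

## 5 Practical aspects

DRK use $H=3000$ and three levels of dispersion. The corresponding leading terms are as follows.

| Dispersion index | $s$ | Onset of deterioration, $\ell/s$ | Divergence, $m^*$ |
|---|---|---|---|
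| 0.1 | 0.254 | 15.8 | 26.9 |
| 1 | 0.715 | 5.6 | 9.6 |
| 10 | 1.427 | 2.8 | 4.8 |

These values suggest that there is little room beyond $m=2$ at high dispersion. They are only indicative, since we have not evaluated $C^*$. Our bounds also do not resolve constant-factor gains in variance below $\ell/s$. In a given run, $D_m$ can be computed, and by (2.2) it bounds the correction along the whole line through $u$.

## A Appendix

The letter $C$ denotes a positive constant that may differ between occurrences. Probabilities are outer probabilities where necessary.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For an iid sample of size $H$ and a class of sets with shatter coefficient $S$, each of
$$\sup_E\frac{P(E)-P_H(E)}{\sqrt{P(E)}}\qquad\text{and}\qquad\sup_E\frac{P_H(E)-P(E)}{\sqrt{P_H(E)}}$$
exceeds $\eta$ with probability at most $4S(2H)e^{-H\eta^2/4}$. Hence, if $S(2H)\le H^C$, then with probability at least $1-H^{-2}$ all sets $E$ in the class satisfy
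$$|P_H(E)-P(E)|\le C\big(\ell\sqrt{P(E)/H}+\ell^2/H\big). \tag{A.1}$$
In particular, each of $P(E)$ and $P_H(E)$ is at most twice the other plus $C\ell^2/H$.

### A.1 Proof of Theorem 4.1

Put $Y_j=\langle t,\tilde{\mathbf X}_j\rangle$ and $\rho=\rho(t)$. After rescaling, $\mu$ is the law of $Y_1$ and the integrand is $e^{iy}$.

**Part (a).** Choose $\gamma_1\in(4/\rho,\gamma)$ and $a\in(4/\gamma_1,\rho)$, and let $R=a^{-1}\log H$. By the Borel–Cantelli lemma and the strong law, the following hold a.s. for all large $H$:

- $\max_{j\le H}|Y_j|\le R$;
- $\mu_H(e^{a|y|})\le C$;
- (A.1) holds for all intervals.

Let $f$ be $\cos$ or $\sin$, and let $m<N_H$. Write $\zeta=f-\hat g$ for the residual of the least squares fit to $f$ in $\mathcal P_m$.

*Step 1: A pointwise bound.* By a classical argument, $\zeta$ has at least $m+1$ zeros in $[-R,R]$, counted with multiplicity. Otherwise the monic polynomial $\omega$ with the same zeros belongs to $\mathcal P_m$, and $\zeta\omega$ has constant sign on $[-R,R]$. Since $\mu_H(\zeta\omega)=0$, all $N_H\ge m+1$ sample values would then be zeros of $\zeta$, a contradiction.

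Thus $\hat g$ is a Hermite interpolant of $f$, and
$$|\zeta(y)|\le\frac{(|y|+R)^{m+1}}{(m+1)!}\le\gamma_1^{m+1}e^{(|y|+R)/\gamma_1}. \tag{A.2}$$

*Step 2: The norm in $L^2(\mu)$.* Comparison with the Taylor polynomial of $f$ gives $\|\zeta\|_H\le\|y^{m+1}\|_H/(m+1)!\le C\gamma_1^{m+1}$. By (A.2), $\mu(\zeta^21_{\{|y|>R\}})\le C\gamma_1^{2m+2}$.

Since $\zeta^{(m+1)}=f^{(m+1)}$, Rolle's theorem shows that each set $\{\zeta^2>\lambda\}\cap[-R,R]$ is a union of at most $C(m+R+1)$ disjoint intervals. Apply (A.1) to these intervals and integrate over $\lambda$ up to the bound in (A.2). This gives
$$\mu(\zeta^21_{\{|y|\le R\}})\le2\|\zeta\|_H^2+C(m+R+1)\frac{\ell^2}{H}\,\gamma_1^{2m+2}H^{4/(a\gamma_1)}.$$
As $a\gamma_1>4$, we obtain $\mu(\zeta^2)\le C(m+1)\gamma_1^{2m}$, simultaneously for all $m<N_H$.

*Step 3: The integration error.* Up to sign, the error is $\mu(\zeta)=(\mu-\mu_H)(\zeta)$. Let $\xi_{H,m}$ be the norm of the functional $\mu-\mu_H$ on the nonrandom subspace of $L^2(\mu)$ spanned by $f$ and $\mathcal P_m$. Expansion in an orthonormal basis gives $\mathbb E\xi_{H,m}^2\le(m+2)/H$, and $\xi_{H,m}\to0$ a.s. for each fixed $m$. By Step 2,
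$$|\mu(\zeta)|\le C\sqrt{m+1}\,\gamma_1^m\min(1,\xi_{H,m}).$$
This proves the almost sure statement. The rate follows from $\mathbb E\sum_m(m+2)^{-3}\xi_{H,m}^2\le1/H$.

**Part (b).** The $Y_j$ are a.s. distinct. Let $f(y)=e^{iy}$ and $\omega_k(y)=\prod_{j\le k}(y-Y_j)$. Newton's interpolation formula gives
$$\varphi_{k+1,k}(t)-\varphi_{k,k-1}(t)=f[Y_1,\dots,Y_{k+1}]\,\mu(\omega_k).$$
By the Hermite–Genocchi formula, $k!\,f[Y_1,\dots,Y_{k+1}]$ is $i^k$ times the average of $\exp(i\sum_jV_jY_j)$ over $V$ uniform on the simplex. Given the $Y_j$, the variance of $\sum_jV_jY_j$ is their empirical variance divided by $k+2$. Hence $k!\,|f[Y_1,\dots,Y_{k+1}]|\to1$ a.s. Also, $R_k:=\max_{j\le k+1}|Y_j|=o(k)$ a.s.

Suppose that $\varphi_{H,H-1}(t)$ is bounded along a sample path with these properties. Then $|\mu(\omega_k)|\le Ck!$. In the Newton expansion of $y^k$, the coefficient of $\omega_{k-j}$ has modulus at most $\binom kjR_k^j$. Therefore
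$$|\mu(y^k)|/k!\le C\sum_jR_k^j/j!=e^{o(k)}.$$
This implies $\mu(\cosh ay)<\infty$ for all $0<a<1$, contradicting $\rho<1$. $\square$

### A.2 Auxiliary results for the Poisson-AR model

From now on, constants are uniform in $\theta\in\Theta$, in the direction $u$ and in the degree. By (a.1), $s$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. We omit $\theta$ from $P_\theta$ and $P_{H,\theta}$.

Given $u$, choose $l_0$ with $|u_{l_0}|\ge p^{-1/2}$. For $z\ge0$, let $L(z)$ be the set of $x\in\mathbb N_0^p$ with
$$x_{l_0}\in[e^{sz},3e^{sz}],\qquad x_l=\lfloor\exp(sz\phi^{|l-l_0|})\rfloor\quad(l\ne l_0).$$
Its points satisfy $|x|\le3pe^{sz}$.

**Lemma A.1.** For $z\ge0$ and $x\in L(z)$,
$$P\{x\}\ge e^{-z^2/2-C(1+z)}. \tag{A.3}$$
Moreover, $P(|x|^k)\le e^{s^2k^2/2+Ck}$ for all $k\in\mathbb N_0$, and $\mu(y^k)\ge e^{s^2k^2/2-Ck}$ for even $k$.

*Proof.* Put $T=e^{sz}$, $\lambda_{l_0}=x_{l_0}$, and $\lambda_l=\exp(sz\phi^{|l-l_0|})$ for $l\ne l_0$. Restrict each $\beta+\alpha_l$ to $[\log\lambda_l,\log\lambda_l+1/(6T)]$. On this box the $l$th intensity lies in $[x_l,x_l+2]$. So the conditional probability of $x$ is at least $C^{-1}T^{-p/2}$.

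The box lies within bounded distance of $a=(z/s)\Sigma e_{l_0}$, and $a^T\Sigma^{-1}a=z^2$. The Gaussian density on the box is therefore at least $e^{-z^2/2-C(1+z)}$. This proves (A.3).

A Poisson variable satisfies $\mathbb E\Pi(\lambda)^k=\lambda\,\mathbb E(\Pi(\lambda)+1)^{k-1}$. By induction its $L^k$ norm is at most $\lambda+k$. The $L^k$ norm of a count is thus at most $k+e^{\beta+s^2k/2}\le Ce^{s^2k/2}$, which gives the upper moment bound.

Two points of $L(z)$ differ by at least $T/2$ in coordinate $l_0$. One of them has $|\langle u,x\rangle|\ge T/(4\sqrt p)$. Taking $z=sk$ in (A.3) gives the lower moment bound. $\square$

**Lemma A.2.** There is a constant $C_0\ge1$ such that, with $R=C_0e^{s\ell}$, the following event $G_H$ has probability tending to one. For all $\theta\in\Theta$, the law $P_H$ is supported in $\mathcal B=\{|x|\le R\}$, and (A.1) holds for every singleton in $\mathcal B$.

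*Proof.* With probability tending to one, $\max_{j\le H}|Z_j|\le\ell+1$. The rows of $A$ have length $s$, so all intensities are then at most $Ce^{s\ell}$. We have $\mathbb P(\Pi(\lambda)>2\lambda)\le e^{-\lambda/3}$. Take a union bound over $j$, $l$ and the powers of two $\lambda\ge\exp(\ell\min_\Theta s)$. Monotonicity of $\Pi_{j,l}$ then gives the claim on the support.

Let $\tau_{l,a}$ be the first passage time of $\Pi_{1,l}$ to the level $a\ge1$. The $l$th count is at least $a$ exactly when $\beta+(AZ_1)_l\ge\log\tau_{l,a}$. This is a half-space in $(Z_1,\log\tau_{l,a})$. Each event $\{\tilde{\mathbf X}_1(\theta)=x\}$ is an intersection of at most $2p$ such sets or their complements. The class of these events, with $\theta\in\Theta$ and $|x|\le H$, thus has $S(2H)\le H^C$. So (A.1) applies. $\square$

Fix $\Lambda\ge2/\min_\Theta s$, which is no restriction, and put $M=\lceil\Lambda\ell\rceil$. We work on $G_H$ with $H$ large. Write $a\lesssim b$ for $a\le e^{C\ell}b$, where $C$ may also depend on $\Lambda$, $\varepsilon$ and $w$. Thus $C^M\lesssim1$, and fixed powers of $R$ are $\lesssim1$.

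For $g=\sum_ka_ky^k$, let $|g|_T=\sum_k|a_k|T^k$. Define
$$b_k=\max_{0\le z\le\ell}e^{skz-z^2/4}=\begin{cases}e^{s^2k^2},&2sk\le\ell,\\ e^{sk\ell}H^{-1/2},&2sk\ge\ell.\end{cases}$$
For $k\le M$ we have $R^kH^{-1/2}\lesssim b_k$. For $sk\ge\ell$ we have $b_k\mathcal E_k=e^{s^2k^2/2}$.

The next lemma describes the empirical norm whether or not it is close to the true norm.

**Lemma A.3.** Let $g=\sum_ka_ky^k\in\mathcal P_M$ and $0\le k\le M$.

(a) $\|g\|_H\gtrsim\max_j|a_j|b_j$. In particular, $N_H>M$.

(b) If $T=C_1M$ with a fixed $C_1\ge3p$, then $\mu_H(g^21_{[-T,T]})\gtrsim|g|_T^2$. The same holds for $\mu$.

(c) $\|y^k\|_H\lesssim b_k$ and $|(\mu-\mu_H)(y^k)|\lesssim b_k\mathcal E_k$. Also, $\sup_t|\varphi_H(t,\theta)-\varphi(t,\theta)|\lesssim H^{-1/2}$.

(d) For $m\le M$ we have $D_m\lesssim\mathcal E_m$. If also $sm\ge(1+\varepsilon)\ell$, then $D_m\gtrsim\mathcal E_m$.

*Proof.* **(a) and (b).** Call $z$ admissible if $e^{sz}\ge M$ and $z\le\ell-C_2$. For a large constant $C_2$, (A.3) gives $P\{x\}\ge e^\ell/H$ on $L(z)$ for admissible $z$. Hence $P_H\{x\}\ge P\{x\}/2$ there.

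Put $T'=e^{sz}$. Take the points of $L(z)$ with $x_{l_0}=\lceil T'\rceil+j\lfloor T'/M\rfloor$, $j=0,\dots,M$. Their projections $y_j$ satisfy
$$|y_j|\le3pT',\qquad |y_j-y_{j'}|\ge\frac{T'|j-j'|}{2M\sqrt p}.$$
Lagrange interpolation yields
$$|g|_{T'}\le\max_j|g(y_j)|\sum_{j=0}^M\frac{(1+3p)^M(2M\sqrt p)^M}{j!\,(M-j)!}\le C^M\max_j|g(y_j)|.$$
By (A.3), therefore,
$$\mu_H\big(g^21_{\{|y|\le3pT'\}}\big)\gtrsim e^{-z^2/2}|g|_{T'}^2, \tag{A.4}$$
and likewise for $\mu$.

Moving $z\in[0,\ell]$ to the nearest admissible value decreases $e^{skz-z^2/4}$ by a factor of at most $e^{C\ell}$. This proves (a). For (b), take $T'=T/(3p)$ in (A.4). Then $z=O(\log\ell)$ and $|g|_{T'}\ge(3p)^{-M}|g|_T$.

**(c).** Let $k_0=\lceil\ell/s\rceil$. Lemma A.1 gives $P(|x|^{k_0})\lesssim H\le R^{k_0}/H$. Consequently,
$$P(|x|^j1_{\mathcal B^c})\lesssim R^j/H\quad(j\le k_0),\qquad P(|x|^j1_{\mathcal B})\lesssim R^j/H\quad(j\ge k_0). \tag{A.5}$$
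It follows that $P(|x|^{2k}1_{\mathcal B})\lesssim b_k^2$. For $2sk\le\ell$ this is Lemma A.1, and otherwise it is (A.5).

The ball $\mathcal B$ contains $\lesssim1$ lattice points. Summing (A.1) over them gives, for any function $f$,
$$P_H(|f|)\lesssim P(|f|1_{\mathcal B})+H^{-1}\max_{\mathcal B}|f|, \tag{A.6}$$
$$|(P_H-P)(f1_{\mathcal B})|\lesssim H^{-1/2}P(|f|^21_{\mathcal B})^{1/2}+H^{-1}\max_{\mathcal B}|f|. \tag{A.7}$$
By (A.6), $\|y^k\|_H\lesssim b_k$. By (A.7), the contribution of $\mathcal B$ to $(\mu-\mu_H)(y^k)$ is $\lesssim b_kH^{-1/2}$.

If $sk\le\ell$, the contribution of $\mathcal B^c$ is $\lesssim R^k/H\lesssim b_kH^{-1/2}$. If $sk>\ell$, it is $\lesssim e^{s^2k^2/2}=b_k\mathcal E_k$. The bound on $\varphi_H$ follows from (A.7) and from (A.5) with $j=0$.

**(d).** The upper bound follows from (2.3), (a) and (c), since $\mathcal E_k$ is nondecreasing in $k$.

For the lower bound, take the even $k\in\{m-1,m\}$. Then $k\ge k_0$, and Lemma A.1 gives $\mu(y^k)\gtrsim b_k\mathcal E_k$. By (A.5) and (A.6), $\mu_H(y^k)\lesssim b_kH^{-1/2}$. This is negligible, because $\mathcal E_k\gtrsim\mathcal E_m\ge H^{-1/2+\varepsilon^2}$. Thus
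$$D_m\ge(\mu-\mu_H)(y^k)/\|y^k\|_H\gtrsim\mathcal E_m.\qquad\square$$

A large $D_m$ does not by itself force a large error in the chf, since $q$ might be large only at a few extreme observations. The next lemma excludes this.

**Lemma A.4.** If $m\le M$ and $sm\ge(1+\varepsilon)\ell$, then $|q|_1\gtrsim D_m$.

*Proof.* Put $v=1+y^2$ and $\nu_K=\|qv^{-K/2}\|_H/D_m$. Then $(2R)^{-K}\le\nu_K\le1$.

For a fixed integer $K\ge1$, write $q=v^Kh+h_0$ with $h\in\mathcal P_{m-2K}$ and $\deg h_0<2K$. Expanding $y^{2j}=(v-1)^j$ and $y^{2j+1}=y(v-1)^j$ shows that
$$\sup_y|h_0|v^{-K}\le B:=2^m|q|_1.$$
By (2.1) and (2.3),
$$|\mu_H(qh)|\le D_{m-2K}\|h\|_H\le D_{m-2K}(D_m\nu_{2K}+B).$$
Insert this into $\mu_H(q^2v^{-K})=\mu_H(qh)+\mu_H(qh_0v^{-K})$. Since $D_{m-2K}\le D_m$, we get
$$\nu_K^2\le\frac{D_{m-2K}}{D_m}\,\nu_{2K}+\frac{2B}{D_m}. \tag{A.8}$$

Once $2sK\le\varepsilon\ell$, we have $\mathcal E_{m-2K}/\mathcal E_m\le e^{-\varepsilon sK\ell}$. The constants in Lemma A.3(d) do not depend on $K$. So there is a constant $K_0$ such that, for each fixed $K\ge K_0$ and large $H$,
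$$D_{m-2K}/D_m\le\tfrac12e^{-\varepsilon sK\ell/2}.$$

Let $J=\lceil8/\varepsilon\rceil$. Suppose that $4B/D_m\le\nu_K^2$ for all $K\in\{K_0,2K_0,\dots,2^{J-1}K_0\}$. For these $K$, (A.8) gives
$$\nu_{2K}^{1/(2K)}\ge e^{\varepsilon s\ell/4}\,\nu_K^{1/K}.$$
Iterating yields $1\ge e^{2s\ell}/(2R)$, which is false for large $H$. Hence $4B/D_m>(2R)^{-2K}$ for some $K\le2^{J-1}K_0$. As $2^m\lesssim1$, the claim follows. $\square$

We pass to the Fourier transform by testing against band-limited functions. For an even integer $d$ and $T\ge d/\delta$, let
$$\chi(y)=\Big(\frac{\sin(y/T)}{y/T}\Big)^d.$$
Then $\chi\ge2^{-d}1_{[-T,T]}$, and for $g\in\mathcal P_{d-2}$,
$$|\chi(y)g(y)|\le|g|_T\min(1,T^2/y^2). \tag{A.9}$$

**Lemma A.5.** Let $\tau$ be a finite signed measure on $\mathbb R$ whose Fourier transform $F(r)=\tau(e^{iry})$ satisfies $|F|\le B$. For $0\ne g\in\mathcal P_{d-2}$, put $\eta=\tau(\chi g)^2/(TB^2|g|_T^2)$. Then
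$$\int_{-\delta}^\delta|F(r)|^2|r|^{p-1}\,dr\ge B^2(\eta/4)^p.$$

*Proof.* The Fourier transform of $\chi$ is supported in $[-d/T,d/T]$, and multiplication by $g$ preserves this property. So $\chi(y)g(y)=\int_{-\delta}^\delta h(r)e^{iry}\,dr$ for some function $h$. By (A.9) and Plancherel's theorem, $\int|h|^2\le T|g|_T^2$.

The Cauchy–Schwarz inequality now gives $\int_{-\delta}^\delta|F|^2\ge\eta B^2$. The interval $|r|\le\eta/4$ contributes at most $\eta B^2/2$. Outside it, $|r|^{p-1}\ge(\eta/4)^{p-1}$. $\square$

By polar coordinates and (b.2), $\|f\|_w^2$ is at least a constant times the average over $u$ of $\int_{-\delta}^\delta|f(ru)|^2|r|^{p-1}dr$. It therefore suffices to prove lower bounds on a set of directions of normalized measure at least $1/2$.

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

**Proof of Theorem 4.3(a).** Inequality (4.1) follows from (2.2) and Lemma A.3(c),(d).

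For (4.2), take $d=2M+2$ and $T=C_1M$ with $C_1=\max(3p,4/\delta)$. Apply Lemma A.5 with $\tau=q\mu_H$, $g=q$ and $B=D_m$. Lemma A.3(b) gives $\tau(\chi q)\gtrsim|q|_T^2$. Hence, by Lemma A.4,
$$\eta\gtrsim|q|_T^2/D_m^2\ge|q|_1^2/D_m^2\gtrsim1.$$
This holds in every direction, so $\|\varphi_{H,m}-\varphi_H\|_w\gtrsim\mathcal E_m\ge H^{-1/2+\varepsilon^2}$. Since $\|\varphi_H-\varphi\|_w\lesssim H^{-1/2}$, (4.2) follows. $\square$

**Proof of Theorem 4.3(b).** Fix $\theta$ and $\varepsilon\in(0,1/4)$. By part (a), only a lower bound for $sm\le(1+\varepsilon)\ell$ is needed. Such $m$ satisfy $m<M$ and $\mathcal E_m\le H^{-1/2+\varepsilon^2}$.

Keep $d$ and $T$ as above. For each $u$, let $g$ be the orthogonal polynomial of degree $M$ for the measure $\chi\mu$, normalized by $|g|_T=1$. The function $\psi=\chi g$ is nonrandom, and $\mu(\psi^2)\gtrsim1$ by Lemma A.3(b). For $k<M$, the function $\psi_k=\psi\cdot(y/T)^k$ has $\mu$-mean zero and is bounded by one, by (A.9).

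Apply the Chebyshev and Berry–Esseen inequalities. For each $u$, with probability $1-o(1)$ uniformly in $u$,
$$\max_{k<M}|\mu_H(\psi_k)|\le\ell H^{-1/2},\qquad |\mu_H(\psi)|\ge\ell^{-1}\mu(\psi^2)^{1/2}H^{-1/2}. \tag{A.10}$$
By Fubini's theorem and Markov's inequality, with probability tending to one (A.10) holds for at least half of all directions.

In such a direction, let $\tau=(1+q)\mu_H-\mu$. Lemma A.3 gives $|q|_T\lesssim D_m\lesssim H^{-1/2+\varepsilon^2}$. Hence $|\mu_H(q\psi)|\lesssim H^{-1+\varepsilon^2}$, and
$$|\tau(\psi)|=|\mu_H(\psi)+\mu_H(q\psi)|\gtrsim H^{-1/2}.$$
By (4.1), Lemma A.5 applies with $B=e^{C\ell}H^{-1/2+\varepsilon^2}$, and then $\eta\gtrsim H^{-2\varepsilon^2}$. Simultaneously for all $m$ under consideration, we obtain
$$\Delta_{H,m}(\theta)\gtrsim H^{-1/2-p\varepsilon^2}\ge H^{-(p+1)\varepsilon^2}\mathcal E_m.$$
Since $\varepsilon$ is arbitrary, the claim follows. $\square$

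**Proof of Theorem 4.3(c).** Let $\Lambda_0\ge1$. The constants in this proof do not depend on $\Lambda_0$.

Discard the directions $u$ for which $|\langle u,x\rangle|<R^{-p-1}$ for some $x\in\mathbb Z^p$ with $0<|x|\le2R$. Their measure is $O(1/R)$. In each remaining direction, the atoms of $\mu_H$ are at least $R^{-p-1}$ apart.

By Lemma A.3(a), $N_H-1\ge\Lambda_0\ell$ for large $H$. In view of the convention in Section 2.2, we may assume that $\Lambda_0\ell\le m<N_H\le(R+1)^p$.

Put $g=1+q$, $d=2m+2$ and $T=R^{p+1}$. For large $H$ we have $T\ge\max(R,d/\delta)$. At every atom, $|g|\le\sqrt H\|g\|_H$. Lagrange interpolation at $m+1$ atoms gives
$$|g|_T\le(m+1)\sqrt H\,\{(T+R)R^{p+1}\}^m\|g\|_H\le e^{C\ell m}\|g\|_H.$$
For $\tau=g\mu_H$ we have $\tau(\chi g)\ge2^{-d}\|g\|_H^2$. So Lemma A.5 applies with $B=\|g\|_H$ and $\eta\ge e^{-C\ell m}$.

For the even $k\in\{m-1,m\}$, (2.1) and Lemma A.1 give
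$$\|g\|_H\ge R^{-k}\mu_H(gy^k)=R^{-k}\mu(y^k)\ge e^{s^2m^2/2-C\ell m}.$$
Therefore
$$\int_{-\delta}^\delta|\varphi_{H,m}(ru,\theta)|^2|r|^{p-1}\,dr\ge e^{s^2m^2-C\ell m}.$$
The right side is at least $H^3$ if $\Lambda_0$ is large enough. Since $\|\varphi(\cdot,\theta)\|_w$ is bounded, the claim follows. $\square$

**Proof of Corollary 4.4.** We have $sm^*-\ell=\ell/\sqrt2$. For large $H$, this gives $\mathcal E_m\le e^{-sC^*\ell/2}$ if $m\le m^*-C^*$, and $\mathcal E_m\ge e^{sC^*\ell/2}$ if $m\ge m^*+C^*$. Apply Theorem 4.3(a) with $\varepsilon=1/2$ and $\Lambda\ge\max(\Lambda_0,2/\min_\Theta s)$, and choose $C^*$ large. Part (c) covers $m>\Lambda\ell$. $\square$

### A.4 Proofs of Theorems 3.1 and 3.2

Write $\hat\theta=\hat\theta_{n,H,m}$ and $\Phi(\theta)=\varphi(\cdot,\theta)$. We begin with three observations.

First, $\hat\Gamma_n$ converges by ergodicity. After decreasing $\delta$, we therefore have $\tilde\varphi=\varphi_{H,m}$ on $\{|t|\le\delta\}$ with probability tending to one. Let $\|\cdot\|_\delta$ be the $L^2$ norm on this ball. Theorem 4.3 and Corollary 4.4 also apply to this norm.

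Second, the maximal correlation of a Gaussian pair is the modulus of its correlation. By the Markov property of $(\alpha_j)$, the covariance of $e^{i\langle t,\mathbf X_1\rangle}$ and $e^{i\langle t,\mathbf X_{1+j}\rangle}$ thus has modulus at most $|\phi|^{j-p+1}$ for $j\ge p$. Hence
$$\|\varphi_n-\Phi(\theta_0)\|_w=O_P(n^{-1/2}). \tag{A.11}$$

Third, the logarithms of $\mathbb E_\theta X_1$, $\mathbb E_\theta X_1(X_1-1)$ and $\mathbb E_\theta X_1X_2$ are
$$\beta+s^2/2,\qquad2\beta+2s^2,\qquad2\beta+s^2(1+\phi). \tag{A.12}$$
This map of $\theta$ is injective and has a nonsingular Jacobian.

**Proof of Theorem 3.1(a).** All statements below hold with probability tending to one. By (4.1), (A.11) and $\log H=O(\log n)$, the criterion (2.4) at $\theta_0$ is bounded by a negative power of $H$. So for some $\eta>0$,
$$\|\varphi_{H,m}(\cdot,\hat\theta)-\Phi(\theta_0)\|_\delta\le H^{-\eta}. \tag{A.13}$$

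In particular, $\|\varphi_{H,m}(\cdot,\hat\theta)-\Phi(\hat\theta)\|_\delta$ is bounded. It follows that $\mathcal E_m(\hat\theta)\lesssim1$. If $s(\hat\theta)m\ge3\ell/2$, this is (4.2), and otherwise it holds by definition. By Lemma A.3(d), $D_m\lesssim1$ at $\hat\theta$ in every direction.

The signed measure $(1+q)\mu_H$ has total variation at most $1+D_m$ and is supported in $[-R,R]$. It reproduces the moments of $\mu$ up to order two. Let $a$ and $V$ be the differences of the mean vectors and of the second moment matrices under $\hat\theta$ and $\theta_0$. Taylor's formula gives, for some constant $C_3$,
$$\big|\varphi_{H,m}(t,\hat\theta)-\varphi(t,\theta_0)-i\langle t,a\rangle+\tfrac12t^TVt\big|\le e^{C_3\ell}|t|^3.$$
Take $L^2$ norms on the ball of radius $r_H=e^{-(C_3+1)\ell}$ and use (A.13). This yields
$$|a|+|V|\le C\big(r_H^{-2-p/2}H^{-\eta}+e^{-\ell}\big)\to0.$$
Consistency follows from (A.12) and the compactness of $\Theta$. $\square$

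**Proof of Theorem 3.1(b).** By Corollary 4.4, the following hold with probability tending to one. The criterion (2.4) is bounded at a minimizer of $s$. It tends to infinity uniformly on $\{\theta:m\ge m^*(\theta)+C^*\}$. Hence $m<m^*(\hat\theta)+C^*$, that is,
$$s(\hat\theta)<\frac{(1+\sqrt2)\sqrt{\log H}}{m-C^*}\to\frac{1+\sqrt2}{c}.\qquad\square$$

**Proof of Theorem 3.2.** The hypothesis implies $c\,s(\theta_0)<1+\sqrt2$, so $\hat\theta$ is consistent. The oracle estimator is consistent by (A.11), because $\Phi$ is continuous and injective on the compact set $\Theta$.

By (4.1), applied with degrees $m$ and $0$, there is a neighborhood $U$ of $\theta_0$ with
$$\sup_{\theta\in U}\|\tilde\varphi(\cdot,\theta)-\Phi(\theta)\|_w=o_P(n^{-1/2}).$$
Thus both estimators minimize $\|\varphi_n-\Phi(\theta)\|_w$ over $U$ up to $o_P(n^{-1/2})$. We finish with the usual linearization (cf. Pakes and Pollard, 1989).

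The Gaussian density of the log-intensities is differentiable in $L^1$ with respect to $\theta$. Hence $\Phi$ has a derivative $\dot\Phi$ at $\theta_0$ in $L^2(w)$, viewed as a real Hilbert space. It is given by $(\dot\Phi h)(t)=\mathbb E[e^{i\langle t,\mathbf X_1\rangle}S_h]$, where $S_h$ is the Gaussian score in direction $h$. If $\dot\Phi h=0$, differentiation at $t=0$ shows that (A.12) has derivative zero in direction $h$. So $\dot\Phi$ is injective.

Put $\xi_n=\varphi_n-\Phi(\theta_0)$, and let $h_n=O_P(n^{-1/2})$ minimize $\|\xi_n-\dot\Phi h\|_w$. Let $\bar\theta$ be either estimator. Consistency, (A.11) and injectivity of $\dot\Phi$ give $\bar\theta-\theta_0=O_P(n^{-1/2})$. Comparing $\bar\theta$ with $\theta_0+h_n$, we obtain
$$\|\dot\Phi(\bar\theta-\theta_0-h_n)\|_w^2=\|\xi_n-\dot\Phi(\bar\theta-\theta_0)\|_w^2-\|\xi_n-\dot\Phi h_n\|_w^2=o_P(n^{-1}).$$
Both estimators therefore equal $\theta_0+h_n+o_P(n^{-1/2})$. $\square$

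## References

Angeletti, F., Bertin, E. and Abry, P. (2012). Critical moment definition and estimation, for finite size observation of log-exponential-power law random variables. *Signal Processing* 92. arXiv:1103.5033.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probability Theory and Related Fields* 132.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.

Cohen, A. and Migliorati, G. (2017). Optimal weighted least-squares methods. *SMAI Journal of Computational Mathematics* 3.

Davis, R. A., do Rêgo Sousa, T. and Klüppelberg, C. (2019). Indirect inference for time series using the empirical characteristic function and control variates. arXiv:1904.08276.

Glynn, P. W. and Szechtman, R. (2002). Some new perspectives on the method of control variates. In *Monte Carlo and Quasi-Monte Carlo Methods 2000*. Springer.

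Knight, J. L. and Yu, J. (2002). Empirical characteristic function in time series estimation. *Econometric Theory* 18.

Leluc, R., Portier, F. and Segers, J. (2021). Control variate selection for Monte Carlo integration. *Statistics and Computing* 31. arXiv:1906.10920.

Nakatsukasa, Y. (2018). Approximate and integrate: variance reduction in Monte Carlo integration via function approximation. arXiv:1806.05492.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57.

Plassier, V., Portier, F. and Segers, J. (2023). Risk bounds when learning infinitely many response functions by ordinary linear regression. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 59. arXiv:2006.09223.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability* 56. arXiv:1801.01797.

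Tang, T. and Zhou, T. (2014). On discrete least-squares projection in unbounded domain with random evaluations and its application to parametric uncertainty quantification. *SIAM Journal on Scientific Computing* 36. arXiv:1403.6579.

Zeger, S. L. (1988). A regression model for time series of counts. *Biometrika* 75.
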